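# Finite-time Regret and the Lai–Robbins Constant under Limited Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auer, Cesa-Bianchi and Fischer observed that their logarithmic regret bounds only require each machine's rewards to have a constant conditional mean. We determine what remains of these bounds when the successive rewards of a machine lie in $[0,1]$ and are merely $k$-wise independent. For two machines with gap $\Delta\le1/8$ and $k\in\{2m,2m+1\}$, the best possible regret after $n$ plays is of order $m(n\Delta^2)^{1/(m+1)}/\Delta$, once $n\Delta^2\ge C^{m+1}$ for an absolute constant $C$. For $k\sim\kappa\ln n$ and means in $(0,1)$, we find the exact coefficient of $\ln n$ in the best regret bound that depends only on the means. The constant of UCB2 is attainable for all such means if and only if $\kappa\ge1$, and the Bernoulli Lai–Robbins constant if and only if $\kappa\ge2$. The main tool is the exact large deviation rate for sums of $k$-wise independent bits.

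**Keywords:** bandit problems, limited independence, regret lower bounds, large deviations

## 1. Introduction

A bandit policy gives up on a machine when its poor record is unlikely to be bad luck. Logarithmic regret is possible because, for independent rewards, the probability of a long unlucky run is exponentially small. We ask how much independence this takes.

We use the model of Auer, Cesa-Bianchi and Fischer (2002). There are $K\ge2$ machines, and the $s$-th play of machine $i$ yields a reward $X_{i,s}\in[0,1]$ with mean $\mu_i$. Rewards are thus indexed by the number of plays of the machine, not by calendar time, and our lower bounds rely on this convention. Let $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$, and let $T_i(n)$ count the plays of machine $i$ among the first $n$. The *regret* is $\sum_i\Delta_i\,\mathbb E[T_i(n)]$. Policies may randomize, with coins independent of the rewards.

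For independent Bernoulli rewards, Lai and Robbins (1985) showed that the best behavior of a uniformly good policy on a suboptimal machine is

$$\mathbb E[T_j(n)]\sim\frac{\ln n}{D(\mu_j\|\mu^*)},\qquad D(\mu\|p)=\mu\ln\frac\mu p+(1-\mu)\ln\frac{1-\mu}{1-p}.$$

Auer et al. proved logarithmic bounds in finite time for all rewards in $[0,1]$. The leading constant is $8/\Delta_j^2$ for their policy UCB1, and arbitrarily close to $1/(2\Delta_j^2)$ for UCB2. Garivier and Cappé (2011) lowered it to $1/D(\mu_j\|\mu^*)$.

Auer et al. also remarked that their bounds allow dependence across machines, and that within a machine they need only $\mathbb E[X_{i,s}\mid X_{i,1},\dots,X_{i,s-1}]=\mu_i$. We weaken this condition by degrees. Say that machine $i$ has *order $k$* if

$$\mathbb E\prod_{s\in I}X_{i,s}=\mu_i^{|I|}\quad\text{for every set $I$ of at most $k$ indices.}$$

The condition of Auer et al. implies order $k$ for every $k$. Order 2 means that the rewards are uncorrelated. Rewards that are $k$-wise independent have order $k$, and for rewards in $\{0,1\}$ the two notions coincide.

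Dependent rewards have mostly been studied under Markov assumptions (Anantharam, Varaiya, & Walrand, 1987) or mixing assumptions (Audiffren & Ralaivola, 2014; Zadorozhnyi, Blanchard, & Carpentier, 2019). Fan and Glynn (2021) showed that optimized policies are fragile when the model, including its dependence structure, is misspecified. These works do not treat limited independence.

For tail probabilities, independence of order $\ln(1/\varepsilon)$ is sufficient (Bellare & Rompel, 1994; Schmidt, Siegel, & Srinivasan, 1995) and necessary (Bun & Steinke, 2015) for a Chernoff-type bound at level $\varepsilon$, up to constant factors. The extremal probabilities are values of linear programs (Prékopa, 1988). For the event that all bits equal 1, Benjamini, Gurel-Gurevich and Peled (2012) and Peled, Yadin and Yehudayoff (2011) gave close upper and lower estimates. These still differ exponentially when $k$ is proportional to the number of bits. That is the regime which determines the regret constant, and we know of no earlier determination of the rate there.

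In Theorem 1 we give a finite-time regret bound for machines of any fixed order $k\ge2$. Theorem 2 shows that, for two machines with a small gap and a long enough horizon, it is optimal up to an absolute constant. Theorem 3, our main result, replaces the Lai–Robbins constant by its exact counterpart for order $\kappa\ln n$. It rests on Theorem 4, a version of Cramér's theorem for $k$-wise independent bits.

All our upper bounds allow arbitrary dependence across machines. The lower bounds use mutually independent machines with rewards in $\{0,1\}$, at most one of which is not i.i.d.

## 2. Main results

Our first policy, UCB-POLY (figure 1), borrows the geometric epochs of UCB2. The logarithm in the confidence radius is replaced by a power.

> **Deterministic policy:** UCB-POLY.
> **Parameter:** an integer $m\ge1$.
> **Initialization:** Try every machine once.
> **Loop:** At play $t$, let $\tau_j$ be the largest power of two not exceeding $T_j(t-1)$, and let $\bar X_{j,\tau_j}$ be the average of the first $\tau_j$ rewards of machine $j$. Choose a machine maximizing $\bar X_{j,\tau_j}+c_{t,\tau_j}$, where
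> $$c_{t,\tau}=2\sqrt{\frac m\tau\Big(\frac t\tau\Big)^{1/m}}.$$

*Figure 1.* The policy UCB-POLY.

**Theorem 1.** *If all machines have order $2m$, the regret of* UCB-POLY *after any number $n$ of plays is at most*

$$162\,m\sum_{j:\mu_j<\mu^*}\frac{(n\Delta_j^2)^{1/(m+1)}}{\Delta_j}.$$

The power of $n$ cannot be avoided.

**Theorem 2.** *There is an absolute constant $c\in(0,1/2]$ with the following property. Let $m\ge1$, $0<\Delta\le1/8$ and $n\ge16m/\Delta^2$. Suppose a policy has regret $R\le n\Delta/8$ after $n$ plays on two independent i.i.d. Bernoulli machines with means $\frac12-\Delta$ and $\frac12-2\Delta$. Then the rewards of the second machine can be replaced by $(2m+1)$-wise independent fair bits so that the regret becomes*

$$R'\ge n\Delta\Big(\frac{c}{1+R\Delta/m}\Big)^m. \tag{1}$$

*Consequently, if $n\Delta^2\ge(4/c)^{m+1}$, every policy has regret at least $\frac c4\,m(n\Delta^2)^{1/(m+1)}/\Delta$ on some pair of machines of order $2m+1$ with gap $\Delta$.*

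*Remark.* The bits in Theorem 2 depend on $n$ and on the policy only through an integer $s=O(R/\Delta+m/\Delta^2)$. A mixture of their laws, with weights proportional to $s^{-2}$, is still $(2m+1)$-wise independent. On this one fixed problem, every policy that has logarithmic regret for independent rewards has regret $\Omega(n/\ln^{m+2}n)$. This includes UCB1 and UCB2.

By Theorem 2, logarithmic regret requires order $\Omega(\ln n)$. To state the exact constant in that range we need a new divergence.

For $p\in[1/2,1)$ put $q=1-p$ and $r=p-q$. For $0<\eta<1$ define the interval $J_\eta=[a_\eta,b_\eta]$ by

$$
\begin{aligned}
a_\eta,\,b_\eta&=\Big(\sqrt{p(1-\eta/2)}\mp\sqrt{q\eta/2}\Big)^2&&\text{if }\eta\le 2q,\\
a_\eta&=r(1-\eta),\quad b_\eta=(1-\eta)/r&&\text{if }\eta>2q.
\end{aligned}
$$

We call these the first and second *phases*. For $p<1/2$, let $J_\eta$ be the image under $u\mapsto1-u$ of the interval for $1-p$. This reflection preserves the first formula, which then applies for $\eta\le2p$. Set

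$$g_\eta(u)=\operatorname{arcosh}\frac{|a_\eta+b_\eta-2u|}{b_\eta-a_\eta}\ \text{ for }u\notin J_\eta,\qquad g_\eta(u)=0\ \text{ for }u\in J_\eta .$$

For $0<\mu<p<1$, the intervals first reach $\mu$ when $\eta$ equals

$$
\delta^*(\mu,p)=\begin{cases}2\big(\sqrt{p(1-\mu)}-\sqrt{\mu(1-p)}\big)^2&\text{if }\sqrt\mu\ge2p-1,\\ 1-\mu/(2p-1)&\text{otherwise.}\end{cases} \tag{2}
$$

Our divergence is

$$D_\delta(\mu\|p)=\int_0^{\min\{\delta,\,\delta^*(\mu,p)\}}g_\eta(\mu)\,d\eta .$$

It equals $D(\mu\|p)$ exactly when $\delta\ge\delta^*(\mu,p)$ (Lemma 3). Finally, for $\kappa>0$ let $L_\kappa(\mu,p)$ be the unique $L>0$ (Lemma 4) such that

$$L\cdot D_{\kappa/L}(\mu\|p)=1. \tag{3}$$

Our second policy, UCB-LP (figure 2), uses exact confidence bounds. Let $S$ range over all sums of $s$ bits that are $k$-wise independent with mean $p$, and put

$$F_k(s,w,p)=\max\mathbb P\{S\le w\},\qquad A_k(s,w,p)=\max\mathbb P\{S=w\}.$$

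Both are values of linear programs in $s+1$ variables (see Section 3). The policy rounds rewards to bits as in Agrawal and Goyal (2012).

> **Randomized policy:** UCB-LP.
> **Parameter:** an integer $k$.
> **Rounding:** Replace each reward $x$ by a fresh random bit of mean $x$.
> **Initialization:** Try every machine once.
> **Loop:** At play $t$, a machine that has produced $w$ ones in $s$ plays has index
> $$\sup\Big\{p\in[0,1]:F_k(s,w,p)\ge\frac1{s^2\,t\ln^2t}\Big\}.$$
> Choose a machine of largest index.

*Figure 2.* The policy UCB-LP.

Fix $K$ and integers $k_n$. Call a sequence of policies, one for each horizon $n$, *consistent* if the following holds for every vector of means in $(0,1)^K$. The largest regret after $n$ plays, over mutually independent $\{0,1\}$-valued machines of order $k_n$ with those means, is $o(n^\varepsilon)$ for every $\varepsilon>0$.

**Theorem 3.** *Let $k_n/\ln n\to\kappa\in(0,\infty)$. Fix means $\mu_1,\dots,\mu_K\in(0,1)$ and a suboptimal machine $j$.*

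*(a) Uniformly over all machines of order $k_n$ with these means,* UCB-LP *with parameter $k_n$ satisfies*
$$\mathbb E[T_j(n)]\le\big(L_\kappa(\mu_j,\mu^*)+o(1)\big)\ln n .$$

*(b) On independent i.i.d. Bernoulli machines with these means, every consistent sequence of policies satisfies*
$$\mathbb E[T_j(n)]\ge\big(L_\kappa(\mu_j,\mu^*)-o(1)\big)\ln n .$$

By part (b), a policy that guards against limited independence pays the full price even when the rewards are in fact independent. We can now say when the classical constants survive.

**Corollary 1.** *Let $\mu,p$ range over $0<\mu<p<1$.*

*(i) $L_\kappa(\mu,p)\ge1/D(\mu\|p)$, with equality if and only if $\kappa\ge\delta^*(\mu,p)/D(\mu\|p)$.*

*(ii) $L_\kappa(\mu,p)=1/D(\mu\|p)$ for all $\mu,p$ if and only if $\kappa\ge2$.*

*(iii) $L_\kappa(\mu,p)\le1/(2(p-\mu)^2)$ for all $\mu,p$ if and only if $\kappa\ge1$.*

Our last result is the probabilistic statement behind Theorem 3.

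**Theorem 4.** *Let $0<\mu<p<1$ and $0<\delta<\infty$. Along any sequence of integers $s,k,w$ with $s\to\infty$, $k/s\to\delta$ and $w/s\to\mu$,*

$$\lim\frac1s\ln F_k(s,w,p)=\lim\frac1s\ln A_k(s,w,p)=-D_\delta(\mu\|p).$$

Theorem 4 and Corollary 1 are proved in the appendices, which do not use Theorems 1–3.

## 3. Proofs

We write $B(x)=\binom sxp^x(1-p)^{s-x}$, with $s$ and $p$ given by the context. A star marks quantities belonging to a fixed optimal machine. Random rounding preserves the expectation of a product of distinct rewards. It therefore turns a machine of order $k$ into $k$-wise independent bits with the same mean.

We use two standard facts.

**Fact 1** (moment bound). *The average $\bar X_s$ of the first $s$ rewards of a machine of order $2m$ and mean $\mu$ satisfies $\mathbb P\{|\bar X_s-\mu|\ge z\}\le(m/(sz^2))^m$ for all $z>0$.*

Indeed, by Jensen's inequality, rounding can only increase the $2m$-th central moment of the sum. After rounding, this moment is that of a binomial variable. Integrating Hoeffding's inequality bounds it by $2\,m!\,(s/2)^m\le(ms)^m$.

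**Fact 2** (see Cover & Thomas, 2006, Lemma 17.5.1). *For integers $0\le x\le s$,*
$$(2s)^{-1/2}e^{-sD(x/s\|p)}\le B(x)\le e^{-sD(x/s\|p)}.$$

A law on $\{0,\dots,s\}$ is that of a sum of $k$-wise independent bits of mean $p$ if and only if it has the same first $k$ moments as $B$. Necessity follows by expanding powers of the sum. For sufficiency, draw $S$ from the law and place $S$ ones uniformly at random. Any $i\le k$ given bits then all equal 1 with probability $\mathbb E\binom Si/\binom si=p^i$. This gives the linear programs for $F_k$ and $A_k$, as well as the next two lemmas.

**Lemma 1.** *Let $w\in\{0,\dots,s\}$. Suppose the real numbers $\lambda(0),\dots,\lambda(s)$ satisfy $\sum_x\lambda(x)f(x)=f(w)$ for all polynomials $f$ of degree at most $k$. If $\alpha\ge0$ and $\alpha\lambda(x)\le B(x)$ for all $x$, then $A_k(s,w,p)\ge\alpha$.*

**Proof:** Add an atom of mass $\alpha$ at $w$ to the nonnegative measure $B-\alpha\lambda$. The result has the same total mass and the same first $k$ moments as $B$. □

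**Lemma 2.** *Run a policy on independent i.i.d. Bernoulli machines, and let $S$ be the sum of the first $s$ rewards of machine $j$. Suppose that $A_k(s,w,p)\ge\alpha$ for all $w$ in a set $W$. Then machine $j$ can be replaced by $k$-wise independent bits of mean $p$, independent of the other machines, so that the new law $\mathbb P'$ satisfies*

$$\mathbb P'\{T_j(n)\le s\}\ge\alpha\big(\mathbb P\{T_j(n)\le s\}-\mathbb P\{S\notin W\}\big).$$

**Proof:** For each $w\in W$ take a law attaining $A_k(s,w,p)$. Mix these laws with weights $\mathbb P\{S=w\}$, and give the remaining weight to $B$. Draw the sum of the first $s$ rewards from the mixture, place the ones uniformly, and continue with independent bits of mean $p$. The resulting sequence is $k$-wise independent.

Every string of length $s$ with sum in $W$ is at least $\alpha$ times as likely as before. The claim follows because the event $\{T_j(n)\le s\}$ depends on machine $j$ only through its first $s$ rewards. □

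**Proof of Theorem 1:** Fix a suboptimal machine $j$. Let $z=\Delta_j/3$ and

$$\theta_t=t^{1/(m+1)}(4m/z^2)^{m/(m+1)}\ge1,$$

so that $c_{t,\theta_t}=z$. For any machine $i$, Fact 1 gives

$$\mathbb P\{|\bar X_{i,\tau}-\mu_i|\ge c_{t,\tau}\}\le4^{-m}\frac\tau t,\qquad \mathbb P\{|\bar X_{i,\tau}-\mu_i|\ge z\}\le4^{-m}\frac{\theta_t}t\Big(\frac{\theta_t}\tau\Big)^m. \tag{4}$$

If $j$ is chosen at a play $t$ with $K<t\le n$, then one of the following holds:

1. $\tau_j\le\theta_n$;
2. $\tau_j>\theta_n$ and $\bar X_{j,\tau_j}\ge\mu_j+z$;
3. $\bar X^*_\tau+c_{t,\tau}\le\mu^*-z$ for some power of two $\tau$.

Otherwise the index of $j$ would be below $\mu_j+2z=\mu^*-z$, and that of the optimal machine above it.

In what follows, $\tau$ runs over powers of two. Machine $j$ is played at most $\tau$ times while $\tau_j=\tau$. Hence the initial play and case 1 together account for at most $2\theta_n$ plays. By (4) with $t=n$, the expected contribution of case 2 is at most

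$$\sum_{\theta_n<\tau\le n}\tau\,4^{-m}\theta_n/n\le\theta_n/2 .$$

For case 3, use the first bound in (4) when $\tau\le\theta_t$ and the second when $\tau>\theta_t$. Summing the two geometric series bounds its probability by $4^{1-m}\theta_t/t$. Moreover,

$$\sum_{t\le n}4^{1-m}\theta_t/t\le4^{1-m}(m+1)\theta_n\le2\theta_n .$$

Therefore $\mathbb E[T_j(n)]\le\frac92\theta_n\le162\,m(n\Delta_j^2)^{1/(m+1)}/\Delta_j^2$. □

**Proof of Theorem 2:** Let $s=\lceil2R/\Delta+3m/\Delta^2\rceil$. Then

$$192m\le s\le n/2,\qquad 3m\le s\Delta^2\le4m(1+R\Delta/m).$$

Let $W$ be the set of integers in $[s(\frac12-4\Delta),\,s/2]$. Markov's inequality gives $\mathbb P\{T_2(n)\le s\}\ge1/2$, and Hoeffding's gives $\mathbb P\{S\notin W\}\le2e^{-8s\Delta^2}\le1/4$.

We next bound $A_{2m+1}(s,w,1/2)$ from below for $w\in W$. Put $h=\lfloor\sqrt{s/m}\rfloor\ge\frac12\sqrt{s/m}$. For each $l\in\{0,\dots,h-1\}$, consider the $2m+2$ nodes consisting of the point $s$ and the central nodes

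$$x_i=\lceil s/2\rceil+l+ih,\qquad i=0,\dots,2m.$$

The central nodes satisfy $0\le x_i-s/2\le3\sqrt{sm}\le s/4$.

Lagrange interpolation expresses $f(w)$ through the values of $f$ at these nodes whenever $\deg f\le2m+1$. The coefficient of the node $s$ is $\prod_i(w-x_i)/(s-x_i)$. It is nonpositive, being a product of an odd number of nonpositive factors.

For the central nodes we use $|w-x_i|\le7s\Delta$, $(s-w)/(s-x_i)\le4$ and $i!\,(2m-i)!\ge(m/e)^{2m}$. The coefficient of $x_i$ thus has absolute value at most

$$\frac{4\,(7s\Delta)^{2m}}{h^{2m}\,i!\,(2m-i)!}\le4(14e)^{2m}\Big(\frac{s\Delta^2}m\Big)^m .$$

Let $\lambda$ be the average of the $h$ coefficient vectors. Different values of $l$ have disjoint central nodes, so the last bound is divided by $h$.

By Fact 2 and $D(u\|\frac12)\le4(u-\frac12)^2$, every central node has $hB(x_i)\ge e^{-36m}/\sqrt{8m}$. Hence Lemma 1 applies with $\alpha=(c_1m/(s\Delta^2))^m$ for an absolute constant $c_1>0$.

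After the replacement of Lemma 2, the first machine is suboptimal by $\Delta$. Thus $R'\ge\Delta(n-s)\alpha/4\ge n\Delta\alpha/8$, which proves (1).

For the last assertion let $y=n\Delta^2\ge(4/c)^{m+1}$. If $R>n\Delta/8$, the assertion follows from $y^{m/(m+1)}\ge m$. Otherwise put $v=\Delta\max\{R,R'\}/m$. Then (1) gives

$$(1+v)^{m+1}\ge yc^m/m\ge y(c/2)^{m+1}.$$

So $v\ge\frac c2y^{1/(m+1)}-1\ge\frac c4y^{1/(m+1)}$. □

**Proof of Theorem 3:** Write $k=k_n$. By Lemma 4, $L\,D_{\kappa/L}(\mu\|p)$ is continuous in $(L,\mu,p)$ and strictly increasing in $L$.

(a) Let $\varepsilon_{t,s}=1/(s^2t\ln^2t)$, and let $S_{i,s}$ be the sum of the first $s$ rounded rewards of machine $i$. The function $F_k(s,w,p)$ is nondecreasing in $w$. It is also nonincreasing in $p$, because independently turning ones into zeros preserves $k$-wise independence and lowers the sum.

If the optimal machine has been played $s$ times and has index below $\mu^*$ at play $t$, then $F_k(s,S^*_s,\mu^*)<\varepsilon_{t,s}$. The values of $S_s^*$ with this property form a set $\{0,\dots,w_0\}$, possibly empty. Its probability is at most $F_k(s,w_0,\mu^*)<\varepsilon_{t,s}$. The expected number of such plays is therefore at most $\sum_{t\ge3}\sum_{s\ge1}\varepsilon_{t,s}=O(1)$.

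Fix $L>L_\kappa(\mu_j,\mu^*)$, and choose $\mu_j<\mu<p<\mu^*$ with $L\,D_{\kappa/L}(\mu\|p)>1$. We claim that, for large $n$,

$$F_k(s,\lfloor s\mu\rfloor,p)<\varepsilon_{n,s}\quad\text{for all }s\ge L\ln n. \tag{5}$$

If not, (5) fails along a sequence with $n\to\infty$ and $s/\ln n\to L'\in[L,\infty]$.

- Suppose $L'<\infty$. By Theorem 4 the left side is $n^{-L'D_{\kappa/L'}(\mu\|p)+o(1)}$, while the right side is $n^{-1+o(1)}$. This is a contradiction.
- Suppose $L'=\infty$. Put $m=\lfloor k/2\rfloor$ and $y=m/(s(p-\mu)^2)$, so that $y\to0$. Fact 1 gives $s^2F_k\le m^2(p-\mu)^{-4}y^{m-2}$. This decays faster than every power of $n$, again a contradiction.

By (5), if $s\ge L\ln n$ and $S_{j,s}\le s\mu$, then after $s$ plays machine $j$ has index at most $p<\mu^*$ at every time $t\le n$. Hence

$$\mathbb E[T_j(n)]\le L\ln n+\sum_{s\ge1}\mathbb P\{S_{j,s}>s\mu\}+O(1).$$

The series is $O(1)$ by Fact 1 with $m=2$. All these estimates are uniform over the machines, and we may let $L$ decrease to $L_\kappa(\mu_j,\mu^*)$.

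(b) Fix $0<L<L_\kappa(\mu_j,\mu^*)$. Choose $p\in(\mu^*,1)$ so that $L\,D_{\kappa/L}(\mu_j\|p)=1-2\varepsilon$ with $\varepsilon>0$. Let $s=\lfloor L\ln n\rfloor$, and let $W$ be the set of integers within $s^{2/3}$ of $s\mu_j$.

Theorem 4, applied to the minimizing $w$, gives
$$\min_{w\in W}A_k(s,w,p)=n^{-1+2\varepsilon+o(1)}.$$
After the replacement of Lemma 2, machine $j$ is optimal and the regret is at least

$$(p-\mu^*)(n-s)\,n^{-1+2\varepsilon+o(1)}\big(\mathbb P\{T_j(n)\le s\}-o(1)\big).$$

By consistency the regret is $o(n^\varepsilon)$. Hence $\mathbb P\{T_j(n)\le s\}\to0$, and so $\mathbb E[T_j(n)]\ge(L-o(1))\ln n$. □

## 4. Numerical examples

The table evaluates (2) and the threshold of Corollary 1(i) for the pairs of means in the experiments of Auer et al. No simulation is involved.

| $\mu^*$ | $\mu_j$ | Divergence $D$ | $\delta^*$ | Threshold $\delta^*/D$ |
|---|---|---|---|---|
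| 0.9 | 0.6 | 0.3112 | 0.2500 | 0.803 |
| 0.9 | 0.7 | 0.1537 | 0.1301 | 0.847 |
| 0.9 | 0.8 | 0.0444 | 0.0400 | 0.901 |
| 0.55 | 0.45 | 0.0201 | 0.0200 | 0.997 |

Far below the threshold, the constant is governed by $\chi^2=(p-\mu)^2/(p(1-p))$ in place of the Kullback–Leibler divergence. Indeed $g_\eta(\mu)=\frac12\ln(2\chi^2/\eta)+o(1)$ as $\eta\to0$. Substituting in (3) gives

$$L_\kappa(\mu,p)\sim\frac{\kappa\,e^{2/\kappa}}{2e\,\chi^2}\qquad(\kappa\to0).$$

## 5. Conclusions

Logarithmic regret does not extend from the conditional-mean assumption of Auer et al. to uncorrelated rewards, or to any fixed order of independence. It returns at order $\kappa\ln n$ for every $\kappa>0$, with a constant that we have computed exactly for means in $(0,1)$. The constant of UCB2 returns at $\kappa=1$, and the Bernoulli constant of Lai and Robbins at $\kappa=2$.

Two questions remain. First, Theorem 2 concerns two machines, and we have not determined the best dependence on $K$ at a fixed order. Second, Theorem 3 is optimal among bounds that depend only on the means. For non-Bernoulli rewards, smaller constants depending on the whole distribution are available under full independence (Burnetas & Katehakis, 1996). Their counterparts under limited independence would require a version of Theorem 4 for larger alphabets.

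## Appendix A: Proof of Theorem 4

We construct one set of integer nodes that proves both bounds. Polynomials with roots at adjacent integers are classical in the discrete moment problem (Prékopa, 1988; Peled et al., 2011). Our nodes follow a constrained equilibrium measure in the sense of Rakhmanov (1996). The first-phase intervals are those that arise for Krawtchouk polynomials (Dragnev & Saff, 2000), and mixtures of arcsine laws appear in Kuijlaars and Van Assche (1999).

We need only one formula from potential theory. Let
$$\sigma_\eta(v)=\frac1{\pi\sqrt{(v-a_\eta)(b_\eta-v)}}$$
in the interior of $J_\eta$, and $\sigma_\eta(v)=0$ elsewhere. This is the arcsine probability density, and for all real $u$ (see Saff & Totik, 1997)

$$\int\ln|u-v|\,\sigma_\eta(v)\,dv=g_\eta(u)+\ln\frac{b_\eta-a_\eta}4. \tag{6}$$

The last term is integrable over $0<\eta<1$.

**Lemma 3.** *For $u\in(0,1)$, the set $\{\eta:u\in J_\eta\}$ is an interval with endpoints $\eta_0(u)<\eta_1(u)$, and $\eta_0(u)=\delta^*(u,p)$ when $u<p$. Moreover,*

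$$\int_0^1\sigma_\eta(u)\,d\eta=1,\qquad\int_0^{\eta_0(u)}g_\eta(u)\,d\eta=D(u\|p). \tag{7}$$

**Proof:** By reflection we may assume $p\ge1/2$. In the first phase put $\gamma=\eta/2\le q$. Expanding gives

$$(u-a_\eta)(b_\eta-u)=(1-r^2)u(1-u)-(p-ru-\gamma)^2. \tag{8}$$

As a function of $\gamma$, this has roots $\gamma_\pm=(\sqrt{p(1-u)}\pm\sqrt{qu})^2$. It increases on $[0,q]$, since $p-ru\ge q$, and it equals $(u-r^2)(1-u)$ at $\gamma=q$.

In the second phase put $v=1-\eta<r$. Then

$$(u-a_\eta)(b_\eta-u)=(u/r-v)(v-ur). \tag{9}$$

It follows that the set in question is an interval, with $\eta_1(u)=1-ru$. Its left endpoint is $\eta_0(u)=2\gamma_-$ for $u\ge r^2$, and $\eta_0(u)=1-u/r$ for $u<r^2$. This gives (2), also after reflection, because $p\ge r^2$ and reflection preserves $\gamma_-$.

We turn to the first identity in (7). If $u\le r^2$, then $v$ crosses all of $[ur,u/r]$ during the second phase, and (9) shows that the integral equals 1. If $u>r^2$, put
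$$y=\frac{r^2(1-u)}{(1-r^2)u}.$$
By (8), the first phase contributes $\frac2\pi\arccos\sqrt y$. By (9), the second phase, which is empty when $r=0$, contributes

$$\int_{ur}^r\frac{dv}{\pi\sqrt{(u/r-v)(v-ur)}}=\frac2\pi\arcsin\sqrt y .$$

The two contributions add up to 1.

Now integrate (6) over $\eta$. Tonelli's theorem and the first identity give

$$\int_0^1g_\eta(u)\,d\eta=u\ln u+(1-u)\ln(1-u)+\text{const}.$$

In the second phase, $g_\eta(u)$ depends only on $(1-\eta)/u$. Its integral over $1-ru<\eta<1$ is therefore a constant multiple of $u$. Also $g_\eta(u)=0$ between $\eta_0(u)$ and $\eta_1(u)$.

Hence $\int_0^{\eta_0(u)}g_\eta(u)\,d\eta$ differs from $D(u\|p)$ by an affine function of $u$. Both are nonnegative and vanish at $u=p$, so both have derivative zero there. The affine function is therefore zero. □

**The node density.** Fix any $d$ with $0<d<\delta^*(\mu,p)$, and define

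$$\rho(u)=\int_0^d\sigma_\eta(u)\,d\eta,\qquad G(u)=\int_0^dg_\eta(u)\,d\eta .$$

By (7), $0\le\rho\le1$. The total mass of $\rho$ is $d$, and $G(\mu)=D_d(\mu\|p)$. The endpoint $a_\eta$ moves continuously from $p$ and does not reach $\mu$ for $\eta\le d$. So $\rho$ vanishes on $[0,\mu']$ for some $\mu'>\mu$.

By (6), $\int\ln|u-v|\,\rho(v)\,dv=G(u)+C$ for a constant $C$. Since $\rho$ is bounded, $G$ is continuous on $[0,1]$.

If $\rho(u)>0$ then $d>\eta_0(u)$, and if $\rho(u)<1$ then $d<\eta_1(u)$. Thus (7) gives, for $u\in(0,1)$,

$$\rho(u)>0\ \Rightarrow\ G(u)\ge D(u\|p),\qquad\rho(u)<1\ \Rightarrow\ G(u)\le D(u\|p). \tag{10}$$

**The nodes.** Let $s'$ be the even number in $\{s+1,s+2\}$, and let $M(i)=\frac{s'}2\int_0^{2i/s'}\rho$. The increments of $M$ lie in $[0,1]$. For $0\le i<s'/2$, put both $2i$ and $2i+1$ in the node set $N$ exactly when $\lfloor M(i+1)\rfloor>\lfloor M(i)\rfloor$.

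Of the first $i$ pairs, exactly $\lfloor M(i)\rfloor$ are selected. So $|N|=ds+O(1)$, and the measure with mass $1/s$ at each point of $N/s$ converges weakly to $\rho$. For large $s$, all nodes exceed $w$.

If the $i$-th pair is selected, then $\rho>0$ somewhere in $(2i/s',(2i+2)/s')$. If it is omitted, then $\rho<1$ somewhere in that interval. By (10), uniform continuity and Fact 2, we have uniformly over integers $0\le x\le s$

$$B(x)e^{sG(x/s)}\ge e^{-o(s)}\ \text{ if }x\in N,\qquad B(x)e^{sG(x/s)}\le e^{o(s)}\ \text{ if }x\notin N. \tag{11}$$

Let $\omega(x)=\prod_{y\in N,\,y\ne x}(|x-y|/s)$. Then, uniformly over the same integers,

$$\frac1s\ln\omega(x)=G(x/s)+C+o(1). \tag{12}$$

To see this, replace $\ln|u-v|$ by $\ln\max\{|u-v|,\varepsilon\}$. For this uniformly continuous kernel, weak convergence gives convergence uniformly in $u$. Since the nodes are distinct integers, the replacement changes the normalized sum by at most
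$$\frac2s\sum_{1\le i\le\varepsilon s}\ln\frac{\varepsilon s}i\le2\varepsilon .$$
Since $\rho\le1$, it changes the integral by at most $2\varepsilon$. Letting $\varepsilon\to0$ proves (12). The same argument applies if one node is deleted.

**Upper bound.** Take $d<\min\{\delta,\delta^*\}$, so that $|N|\le k$ for large $s$. Let $f(x)=\prod_{y\in N}((x-y)/s)$. Its roots come in adjacent pairs, so $f$ is nonnegative on the integers. It decreases to the left of the first node.

For any sum $S$ of $k$-wise independent bits of mean $p$, (11) and (12) give

$$\mathbb P\{S\le w\}\le\frac{\mathbb Ef(S)}{f(w)}=\frac{\sum_{x\notin N}B(x)\,\omega(x)}{\omega(w)}\le e^{-sD_d(\mu\|p)+o(s)}.$$

Letting $d$ increase to $\min\{\delta,\delta^*\}$ yields $\limsup\frac1s\ln F_k\le-D_\delta(\mu\|p)$.

**Lower bound.** If $\delta\ge\delta^*$, then $D_\delta=D$ by (7), and it suffices to use $A_k\ge B(w)$ and Fact 2.

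Otherwise take $\delta<d<\delta^*$. Delete the node $s+1$ if it is present. For large $s$ more than $k$ nodes remain, so Lagrange interpolation at these nodes is exact for degree $k$. The coefficient of the node $x$ in the formula for the value at $w$ has absolute value

$$\frac s{|w-x|}\cdot\frac{\omega(w)}{\omega(x)}\le e^{s(G(\mu)-G(x/s))+o(s)}\le B(x)\,e^{sD_d(\mu\|p)+o(s)},$$

by (12) and (11). Lemma 1 now gives $A_k\ge e^{-sD_d(\mu\|p)-o(s)}$. Let $d$ decrease to $\delta$. Since $A_k\le F_k$, both limits follow. □

## Appendix B: Proof of Corollary 1

We first check that (3) defines $L_\kappa$.

**Lemma 4.** *The function $\psi(L)=L\,D_{\kappa/L}(\mu\|p)$ is continuous in $(L,\mu,p)$ for $L>0$ and $0<\mu<p<1$. It increases strictly from $0$ to $\infty$ as $L$ does.*

**Proof:** For $\eta<\delta^*$ we have $\cosh g_\eta(\mu)=1+2(a_\eta-\mu)/(b_\eta-a_\eta)$. In the first phase $a_\eta$ decreases and $b_\eta$ increases, so this expression decreases. The second phase occurs before $\delta^*$ only if $p>1/2$, and there

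$$\cosh g_\eta(\mu)=1+2\,\frac{r-\mu/(1-\eta)}{1/r-r}, \tag{13}$$

which is decreasing and concave in $\eta$.

Extend $g_\eta(\mu)$ by zero beyond $\delta^*$. The result is nonincreasing, integrable, and unbounded near 0. As $\psi(L)/\kappa$ is its average over $(0,\kappa/L)$, the claims about $L$ follow. Continuity follows by dominated convergence, because $g_\eta(\mu)=\frac12\ln(1/\eta)+O(1)$ near 0, locally uniformly in $(\mu,p)$. □

Write $D=D(\mu\|p)$ and $\Delta=p-\mu$.

*(i)* We have $\psi(1/D)=D_{\kappa D}(\mu\|p)/D\le1$. By (7), equality holds exactly when $\kappa D\ge\delta^*$.

*(ii)* Let $H=\sqrt{\mu p}+\sqrt{(1-\mu)(1-p)}$. The first expression in (2) equals $2(1-H^2)$ and is convex in $\mu$. When $p>1/2$, the second expression is its tangent at $\mu=(2p-1)^2$. So in all cases

$$\delta^*\le2(1-H^2)\le-4\ln H\le2D,$$

where the last step is Jensen's inequality. By (i), $\kappa\ge2$ suffices.

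Conversely, for $p\le1/2$ the ratio $\delta^*/D$ tends to $2p/\ln\frac1{1-p}$ as $\mu\to0$. This tends to 2 as $p\to0$.

*(iii)* By Lemma 4, $L_\kappa\le1/(2\Delta^2)$ is equivalent to $D_{2\kappa\Delta^2}(\mu\|p)\ge2\Delta^2$. We will use

$$\int_0^1\operatorname{arcosh}(x^{-1/2})\,dx=\int_0^\infty\cosh^{-2}y\,dy=1. \tag{14}$$

For sufficiency it is enough to treat $\kappa=1$. If $\delta^*\le2\Delta^2$, the claim is Pinsker's inequality. Otherwise, by (14), it suffices to show that

$$\cosh g_\eta(\mu)\ge\Delta\sqrt{2/\eta}\quad\text{for }0<\eta\le2\Delta^2. \tag{15}$$

In the first phase put $\gamma=\eta/2\le\Delta^2$ and $r=2p-1$, which may now be negative. Then

$$\cosh^2g_\eta(\mu)=\frac{(\Delta-r\gamma)^2}{(1-r^2)\gamma(1-\gamma)}\ge\frac{\Delta^2-\gamma^2}{\gamma(1-\gamma)}\ge\frac{\Delta^2}\gamma .$$

The first inequality holds because $(\Delta-r\gamma)^2-(1-r^2)(\Delta^2-\gamma^2)=(r\Delta-\gamma)^2$.

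Suppose the second phase begins before $2\Delta^2$. Then (15) holds at its start by continuity, and at $\eta=2\Delta^2$ because the right side equals 1. In between, the left side is concave by (13) and the right side is convex. So (15) holds throughout.

For necessity, let $\kappa<1$ and $p=1/2$. Substituting $\eta=2\Delta^2x$ gives

$$\frac{D_{2\kappa\Delta^2}(\mu\|\frac12)}{2\Delta^2}=\int_0^\kappa\operatorname{arcosh}\frac1{\sqrt{x(1-\Delta^2x)}}\,dx .$$

As $\Delta\to0$, this tends to $\int_0^\kappa\operatorname{arcosh}(x^{-1/2})\,dx$, which is less than 1 by (14). □
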